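\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathsf t}}

\begin{document}

\title{Sharp thresholds for the loss of phase locking in symmetrically and asymmetrically diluted oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Symmetrically and asymmetrically diluted oscillator memories obey the same mean-field equations, up to a frequency shift due to the Onsager reaction term. We ask whether they also lose stable phase locking at the same load. We consider $N$ identical oscillators in the limit where dilution acts as Gaussian coupling noise of variance $\sigma^2/N$. With a phase lag $\beta\neq0$, both networks lose their stable locked retrieval state at $\sigma^2=(1-|\sin\beta|)^2/\log N$. Below this threshold we prove the predicted frequency shift $\sigma^2\sin\beta$. Without a lag the mean-field equations cannot tell the networks apart. Yet the symmetric one locks for every $\sigma$, while the asymmetric one loses all stable locked states at the sharp threshold $\sigma^2=1/\log\log N$.
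\end{abstract}

\maketitle

A network of phase oscillators recalls a stored pattern by rotating rigidly with the phase differences of that pattern. For uniform coupling such locked motions are well understood, even with a phase lag \cite{SK}. For frustrated coupling, a lag or an asymmetry removes the energy function, and nothing then guarantees a stable locked motion.

The {\it Onsager reaction term} (ORT) is the feedback of an oscillator on itself through the rest of the network. Aonishi and Okada \cite{AO} isolated it by comparing symmetric and asymmetric dilution of Hebbian couplings. In their mean-field theory the two networks differ only in rotation speed, and at zero lag they do not differ at all. They point out that steady states of the asymmetric network are assumed rather than derived. Other studies of asymmetric oscillator glasses use dynamical mean-field theory and simulation \cite{SR,PE}.

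Stable equilibria of non-gradient flows have been counted for isotropic random fields \cite{BFK}. They have also been counted, without rigor, for prescribed relaxation rates \cite{LF} and for random neural networks \cite{TTK}. In neural networks, as in oscillator networks, the law of the Jacobian depends on the state. The rigorous count available there \cite{Touboul} concerns all equilibria, stable or not.

In this paper, we determine the load up to which each of the two diluted networks has a stable locked retrieval state. The outcome is the reverse of that for the rotation speed. The type of dilution does not affect the threshold when there is a lag, and it is decisive when there is none.

We use the glass oscillator limit of Ref.~\cite{AO}. The connectivity $c$ and the loading rate $\alpha$ tend to zero with $\sigma^2=\alpha/c$, and the dilution is represented by Gaussian coupling noise. With the retrieved pattern gauged to $\one=(1,\dots,1)$, the model is
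\begin{equation}
\frac{d\phi_i}{dt}=\omega_i+\im(\bar s_ih_i),\qquad
h=e^{i\beta}(m\one+Ws),\qquad s_i=e^{i\phi_i},\quad m=\av s .
\label{model}
\end{equation}
Here $\av x=N^{-1}\sum_ix_i$, $W_{ii}=0$, and the other $W_{ij}$ are centered circular complex Gaussians of variance $\sigma^2/N$. For symmetric dilution ($\tau=1$) they are independent apart from $W_{ji}=\overline{W_{ij}}$. For asymmetric dilution ($\tau=0$) they are all independent. The self-coupling contained in $m$ only shifts all frequencies by $N^{-1}\sin\beta$.

A {\it locked state} is a solution in which all oscillators rotate at one frequency $\Omega$. Equivalently,
\begin{equation}
h_i=\bigl(\lambda_i+i(\Omega-\omega_i)\bigr)s_i,\qquad \lambda_i\in\mathbb R .
\label{lock}
\end{equation}
We count such states up to a global rotation. The linearized flow is generated by $-L$, where
\begin{equation}
L=\Lambda-X-P,\quad \Lambda={\rm diag}(\lambda_i),\quad
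X_{ij}=\re(e^{i\beta}\bar s_iW_{ij}s_j),\quad P_{ij}=\frac{\re(e^{i\beta}\bar s_is_j)}N .
\end{equation}
We have $L\one=0$. Let the columns of $Q$ be a real orthonormal basis of $\one^\perp$, and put $M=Q\tp LQ$. The state, or $M$, is {\it stable} if all eigenvalues of $M$ have positive real part.

Below, $\sigma>0$ may depend on $N$, $\varepsilon\in(0,1)$ is fixed, and ``w.h.p.'' means with probability tending to one as $N\to\infty$.

\begin{theorem}
Let $0<|\beta|<\pi/2$, $\omega_i=0$, $\tau\in\{0,1\}$ and $r_*=1-|\sin\beta|$.

(a) If $\sigma^2\le(1-\varepsilon)r_*^2/\log N$, then w.h.p.\ there is a stable locked state with $|m|\to1$ and
\begin{equation}
\Omega=\sin\beta\left(1-\frac{\sigma^2}{2\cos^2\beta}+\tau\sigma^2\right)
+O\Bigl(\sigma^3+\sigma\sqrt{\tfrac{\log N}N}\Bigr).
\label{acc}
\end{equation}

(b) There is $\sigma_0=\sigma_0(\beta,\varepsilon)>0$ such that, if $(1+\varepsilon)r_*^2/\log N\le\sigma^2\le\sigma_0^2$, then w.h.p.\ no stable locked state has $|m|\ge1/2$.
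\end{theorem}

\begin{theorem}
Let $\tau=0$ and let $\sigma$ be bounded.

(a) There is $C_0$, depending only on this bound, with the following property. If $\sigma^{-2}\le\log\log N-C_0$, then for any $\beta$ and any deterministic $\omega_i$, w.h.p.\ there is no stable locked state at all.

(b) If $\beta=0$, $\omega_i=0$ and $\sigma^{-2}\ge(1+\varepsilon)\log\log N$, then w.h.p.\ there is a stable locked state with $|m|\to1$.
\end{theorem}

From here on $c$ and $C$ denote positive constants that may change from line to line. We write $v=\sigma^2/2$, $w=Ws$ and $x^-=\max(-x,0)$. We use the standard fact that $\|W\|\le3\sigma$ w.h.p. We also use the Kac--Rice formula \cite{AW}. If a smooth Gaussian field $F$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ has a nondegenerate value at each point, then its zeros are almost surely nondegenerate. The mean number of zeros with a given property is
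$\int p_{F(x)}(0)\,\E[\,|\det DF(x)|1_{\rm property}\mid F(x)=0]\,dx$.

The remaining case, $\tau=1$ and $\beta=\omega_i=0$, is an equilibrium XY system. It is the gradient ascent of $(N|m|^2+s^*Ws)/2$. The gradient is a nondegenerate Gaussian vector in $\one^\perp$, so the maximizer is almost surely a stable locked state, for every $\sigma$. Rotate it so that $m\ge0$ and compare it with $\one$, as in Ref.~\cite{BBS}. This gives $N(1-m^2)\le\|W\|\|s-\one\|\|s+\one\|$, that is, $1-m^2\le4\|W\|^2$.

\bigskip

Let us first consider a nonzero lag. An oscillator with $|h_i|<|\Omega|$ cannot lock. The constant $r_*$ is the distance from the noiseless field to this forbidden disk, so the threshold is the one suggested by the mean-field theory of Ref.~\cite{AO}. The difficulty is to show that no stable rearrangement of the network clears the disk.

Put $r=r_*-\eta$, $r_1=r_*-2\eta$ and $r_2=r_*+2\eta$. Fix $\eta>0$ so small that $r_1>0$, $r^2>(1-\varepsilon)r_*^2$ and $r_2^2<\min\{1,2r_1^2,(1+\varepsilon)r_*^2\}$. Take $m$ real, and let $\kappa=(m,\Omega)$ lie in a small fixed neighborhood $U$ of $\kappa_0=(1,\sin\beta)$. For $|w_i|\le r$, Eq.~(\ref{lock}) has two solutions, both with $|\lambda_i|\ge c_1$ for a constant $c_1\in(0,1)$. The one with $\lambda_i>0$ is
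\[
s_i=f(w_i;\kappa)=\frac{e^{i\beta}(m+w_i)}{\sqrt{|m+w_i|^2-\Omega^2}+i\Omega}.
\]
Extend $f$ to all $w_i$ by first projecting $w_i$ onto the disk of radius $r$. Then $f$ is Lipschitz, $|f|=1$ and $f(0;\kappa_0)=1$. The map
\[
g(\kappa)=f(0;\kappa)-m=e^{i(\beta-\arcsin(\Omega/m))}-m
\]
vanishes at $\kappa_0$ with invertible derivative. We may therefore assume $|g(\kappa)|\ge c|\kappa-\kappa_0|$ on $U$.

Put $w^0=W\one$ and $H(x)=x\log(eN/x)$, with $H(0)=0$. The following lemma extends the leave-one-out argument of Ref.~\cite{ZB} to configurations with an arbitrary set of exceptional sites.

\begin{lemma}
Fix $C_1$ and let $\sigma$ be small. W.h.p.\ the following holds for all $b\ge0$ and all $\kappa$ with $|\kappa-\kappa_0|\le C_1\sigma$. If $|s_i|=1$ for all $i$, and $s_i=f(w_i;\kappa)$ outside a set $B$ of size $b$, then every set $T$ of size $k\ge1$ satisfies
\begin{equation}
\sum_{i\in T}|w_i-w_i^0|^2\le C\sigma^2\left[k+\sigma^2H(k)+\frac bNH(b)\right].
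\label{cav}
\end{equation}
\end{lemma}

{\it Proof.} Let $W^{(T)}$ be $W$ with the rows and columns in $T$ set to zero. Let $\kappa'$ range over a net of mesh $N^{-1/2}$ in the allowed ball. Let $\zeta_i$, $i\in B$, range over a net of mesh $\sqrt{b/N}$ in the unit circle. If $\|W^{(T)}\|\le3\sigma$, the equations
\[
u_i=\zeta_i\quad(i\in B),\qquad u_i=f\bigl((W^{(T)}u)_i;\kappa'\bigr)\quad(i\notin B)
\]
define $u$ as the fixed point of a contraction of ratio at most $1/2$. Otherwise put $u=\one$. Let $u^0$ be the corresponding vector for $B=\emptyset$.

Any vector is within twice its residual of the fixed point. Hence $\|u^0-\one\|\le C\sigma\sqrt N$ and $\|u-u^0\|\le4\sqrt b$. If $\|W\|\le3\sigma$ and the net points are those nearest to $\kappa$ and $s$, then also $\|s-u\|\le C(\sqrt k+b/\sqrt N)$.

The vectors $u,u^0$ are independent of the rows of $W$ in $T$. For any such vector $x$, Gaussian concentration gives $\|(Wx)_T\|^2\le C\sigma^2\|x\|^2(k+t)/N$ with probability at least $1-e^{-t}$. Since $H(k)\ge\log N$, a union bound over all choices allows $t=CH(k)$ for $x=u^0-\one$, and $t=C(H(k)+H(b))$ for $x=u-u^0$. For $x=s-u$ we use the operator norm. Finally, $bH(k)/N$ is at most $bH(b)/N$ if $k\le b$, and at most $k$ otherwise. $\square$

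{\it Proof of Theorem 1(a).} For $\kappa\in U$ let $s(\kappa)$ be the fixed point of the contraction $s\mapsto f(Ws;\kappa)$. The continuous function $\av{s(\kappa)}-m$ equals $g(\kappa)+O(\sigma)$. By Brouwer's theorem it has a zero with $|\kappa-\kappa_0|\le C\sigma$.

Equation~(\ref{cav}) with $b=0$ and $k=1$ gives $|w_i-w^0_i|\le C\sigma$. W.h.p.\ $\max_i|w_i^0|\le(1+o(1))\sigma\sqrt{\log N}$, so all $|w_i|<r$. Thus $s$ is a locked state with all $\lambda_i\ge c_1$, and $\|s-\one\|\le C\sigma\sqrt N$. Since $\|X\|\le3\sigma$ and $\|Q\tp PQ\|\le C\sigma^2$, the symmetric part of $M$ is positive definite. The state is stable.

To find $\Omega$, we work in root-mean-square norm. There $w=w^0+O(\sigma^2)$, and w.h.p.\ $\av{|w^0|^4}\le C\sigma^4$. Expanding $f$, and using that $\av s$ is real, gives $s=\one+i\theta+O(\sigma^2)$. Here $\theta$ is $\im(e^{i\beta}w^0)/\cos\beta$ minus its mean. Averaging Eq.~(\ref{model}) over $i$ gives
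\begin{align*}
\Omega&=m^2\sin\beta+N^{-1}\im(e^{i\beta}s^*Ws)\\
&=(1-\av{\theta^2})\sin\beta+\im\Bigl[e^{i\beta}\bigl(\av{w^0}-i\av{\theta w^0}+i\av{\theta\,W\tp\one}\bigr)\Bigr]+O(\sigma^3).
\end{align*}
By Chebyshev's inequality, w.h.p.\ and up to $O(\sigma\sqrt{\log N/N})$, we have $\av{w^0}=0$ and
\[
\av{\theta^2}=\frac{v}{\cos^2\beta},\qquad
-i\av{\theta w^0}=\frac{ve^{-i\beta}}{\cos\beta},\qquad
i\av{\theta\,W\tp\one}=\frac{\tau ve^{i\beta}}{\cos\beta}.
\]
This proves Eq.~(\ref{acc}). The last term, multiplied by $e^{i\beta}$, is the ORT of Ref.~\cite{AO} to leading order. $\square$

{\it Proof of Theorem 1(b).} Suppose that $s$ is a stable locked state with $m\ge1/2$.

We first locate $\kappa$, using an argument of Kahan \cite{Kahan}. In a Schur basis $L$ is a diagonal matrix with nonnegative real part plus a strictly triangular matrix. The latter has Frobenius norm at most $\|L-L\tp\|_F\le2\|X+P\|_F\le C\sigma\sqrt N$. Taking Hermitian parts shows that $\Lambda$ is within Frobenius distance $C\sigma\sqrt N$ of a positive semidefinite matrix. Hence $\av{(\lambda^-)^2}\le C\sigma^2$.

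Put $\lambda_0=(m^2-\Omega^2)_+^{1/2}$. Since $\lambda_i^2=|m+w_i|^2-\Omega^2$, we have $(|\lambda_i|-\lambda_0)^2\le2|w_i|+|w_i|^2$. Therefore $(\lambda_0+i\Omega)s=e^{i\beta}m\one+O(\sqrt\sigma)$ in root-mean-square norm. Taking the average, and then the modulus, gives $\kappa=\kappa_0+O(\sqrt\sigma)\in U$. Let
\[
B_1=\{i:|w_i|>r\},\qquad B_2=\{i\notin B_1:\lambda_i\le-c_1\},\qquad B=B_1\cup B_2,\quad b=|B| .
\]
Then $b\le C\sigma^2N$, and $s_i=f(w_i;\kappa)$ outside $B$. It follows that $g(\kappa)=O(\sigma)$, so $|\kappa-\kappa_0|\le C\sigma$ and Lemma 1 applies.

Next we show that stability forces
\begin{equation}
b\le C(1+E),\qquad E=\sum_{i\in B_1}|w_i|^2 .
\label{neg}
\end{equation}
Let $\Lambda'$ be $\Lambda$ with the entries in $B_1$ replaced by $1$, and let $L'=\Lambda'-X$. The trace norm of $L-L'$ is at most $C(1+E)$. Let $\mathcal D$ be the set of points of the Riemann sphere at distance more than $c_1/4$ from $[-2,-c_1]\cup[c_1,2]$. On $\mathcal D$ we have $\|(L'-z)^{-1}\|\le8/c_1$. Hence $d(z)=\det(L-z)/\det(L'-z)$ is analytic there, $d(\infty)=1$, and $\log|d|\le K:=C(1+E)$.

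Let $\gamma$ be the curve at distance $c_1/2$ from $[-2,-c_1]$. It encloses $|B_2|$ eigenvalues of $L'$, by continuity along $\Lambda'-tX$, and it encloses none of $L$. The function $K-\log|d|$ is nonnegative and superharmonic on $\mathcal D$. By stability it is harmonic within distance $c_1/4$ of $\gamma$. Its value at infinity is $K$, and $\gamma$ has a fixed positive harmonic measure from infinity in $\mathcal D\setminus\gamma$. Its minimum on $\gamma$ is therefore at most $CK$. Harnack's inequality now bounds its gradient on $\gamma$ by $CK$. Its flux through $\gamma$ has modulus $2\pi|B_2|$. Since also $|B_1|\le E/r^2$, Eq.~(\ref{neg}) follows.

Up to a common shift of order $\sigma/\sqrt N$, the real and imaginary parts of the $w^0_i$ are independent Gaussians of variance $v(1+O(1/N))$. Put $b_*=Ne^{-r_1^2/\sigma^2}$ and $k_*=Ne^{-r_2^2/\sigma^2}$. Both are at least $N^c$. By Chebyshev's inequality, w.h.p.
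\[
\sum_i|w_i^0|^21_{|w^0_i|>r_1}\le Cb_*,\qquad
|T_*|\ge k_*,\quad\text{where } T_*=\{i:|1+w_i^0|\le|\sin\beta|-\eta\}.
\]
For the second bound, note that the region defining $T_*$ contains a disk of radius $\eta/2$ on which $|w_i^0|\le r_2$.

On $B_1$ we have $|w_i|^2\le C|w_i-w_i^0|^2+C|w^0_i|^21_{|w_i^0|>r_1}$. If $b\ge b_*$, then $\sigma^2H(b)\le2b$. Equation~(\ref{neg}) and Lemma 1 with $T=B$ then give $b\le Cb_*+C\sigma^2b$. Thus $b\le Cb_*$ in all cases.

Since $2r_1^2>r_2^2$, it follows that $bH(b)/N\le k_*$ for small $\sigma$. Lemma 1 with $T=T_*$ now yields a site $i\in T_*$ with $|w_i-w_i^0|\le C\sigma$. At this site $|h_i|\le|\sin\beta|-\eta+C\sigma<|\Omega|$, which contradicts Eq.~(\ref{lock}). $\square$

\bigskip

We now turn to Theorem 2. At zero lag the forbidden disk shrinks to a point, and locking fails in another way. The expected stability condition for a diagonal matrix plus asymmetric noise is $v\av{\lambda^{-2}}\le1$ \cite{LF}. For a planar Gaussian field, $\E|h|^{-2}$ diverges logarithmically, as it does in the de Almeida--Thouless condition for XY spin glasses \cite{SY}. Cutting off the divergence at a power of $N$ suggests the threshold $e^{-1/\sigma^2}\log N\approx1$. To exclude {\it every} stable state, we need the stability condition with a failure probability far below $e^{-CN}$.

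Give $W$ independent real $\mathcal N(0,v/N)$ diagonal entries. This changes $h$, $\Lambda$ and $X$, but neither the flow nor $L$. For fixed $s$, the matrix $X$ now has independent $\mathcal N(0,v/N)$ entries. It is independent of the imaginary parts $\im(e^{i\beta}\bar s_iW_{ij}s_j)$, and $XQ$ is independent of $X\one$. Consequently, given $s$ and $h$,
\begin{equation}
M=A-G,\qquad A=Q\tp(\Lambda-P)Q ,
\label{AG}
\end{equation}
where $G$ has size $n=N-1$ and independent $\mathcal N(0,v/N)$ entries.

We need one elementary bound. If a real square matrix has independent Gaussian rows with means $a_i$ and covariances at most $(v/N)I$, then
\begin{equation}
\E\det{}^2\le\sum_{I}|I|!\,(v/N)^{|I|}\prod_{i\notin I}\|a_i\|^2 ,
\label{second}
\end{equation}
where the sum runs over sets of rows. By convexity in each row, it suffices to treat the maximal covariances. Then expand multilinearly in the noise. The terms are orthogonal, and Hadamard's inequality bounds the volume spanned by the mean rows.

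In Lemmas 2--4 we assume $1/\log\log N\le\sigma^2\le C$ and that $N$ is large. Lemma 2 uses the known evolution of regularized determinants under matrix Brownian motion \cite{Sniady,Burda}.

\begin{lemma}
For every complex $n\times n$ matrix $B$ and every $y\in[N^{-1/8},1]$,
\[
\E\log|\det(B-G)|\ge\tfrac12\log\det(B^*B+y^2)-\frac{Ny^2}{2v}-N^{0.9}.
\]
\end{lemma}

{\it Proof.} Put $\mathcal F(Y,\eta)=\frac12\log\det(Y^*Y+\eta^2)$ and $\mathcal G=(Y^*Y+\eta^2)^{-1}$. Then $\partial_\eta\mathcal F=\eta\tr\mathcal G$. The Laplacian in the real parts of the entries of $Y$ is
\[
\Delta\mathcal F=(\eta\tr\mathcal G)^2-\re\sum_{ij}\bigl((\mathcal GY^*)_{ij}\bigr)^2\ge(\partial_\eta\mathcal F)^2-N/\eta^2 .
\]
Let $G_t$ have Brownian entries of variance $t/N$, and let $\eta_t=N^{-3/4}+y(1-t/v)$. Completing the square gives
\[
\frac d{dt}\E\mathcal F(B-G_t,\eta_t)\ge-\frac{Ny^2}{2v^2}-\frac1{2\eta_t^2}.
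\]
Over $[0,v]$ the last term integrates to $O(N^{7/8})$.

It remains to remove $\eta_v$. Let $\varsigma_j$ be the singular values of $Y=B-G$, and let $d_i$ be the distance of row $i$ from the span of the others. The $d_i^{-1}$ are the column norms of $Y^{-1}$. By concavity,
\[
\mathcal F(Y,\eta_v)-\mathcal F(Y,0)\le C\eta_v^{1/2}\sum_j\varsigma_j^{-1/2}\le C\eta_v^{1/2}\sum_id_i^{-1/2}.
\]
Conditioning on the other rows gives $\E d_i^{-1/2}\le C(N/v)^{1/4}$. The mean error is thus $O(N^{7/8}v^{-1/4})$. $\square$

A single determinant is too small by a factor $e^{-cN}$ with probability at least $e^{-CN}$, which is not rare enough. The remedy is to examine many nearby shifts at once.

\begin{lemma}
Let $A$ be real with $\|A\|\le N$, and let $M=A-G$. Let $z_1,\dots,z_k$, with $k=\lfloor N^{1/2}\rfloor$, satisfy $|z_j|\le N$ and have mutual distances at least $1/N$. With probability at least $1-\exp(-N^{1.05})$, some $j$ satisfies
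\[
\log|\det(z_j+M)|\ge\E\log|\det(z_j+M)|-2N^{0.95}.
\]
\end{lemma}

{\it Proof.} Let $l=\lfloor N^{1/4}\rfloor$ and $\theta=\sqrt l$. Let $\Phi_j$ be the logarithm of the volume spanned by the first $n-l$ rows of $z_j+M$. As a function of one row, $\Phi_j$ is a constant plus $\log Z$, where $Z=\|a+\Pi\xi\|$. Here $\xi$ is a standard real Gaussian vector and $\Pi$ is a complex orthogonal projection of rank $l+1$.

The real part of $\Pi$ dominates $\Pi/2$, so it has at least $l$ eigenvalues $\ge1/2$. By Anderson's inequality, $Z^2$ stochastically dominates $\chi^2_l/2$. Thus $\varrho:=\E Z\ge c\sqrt l$ and $\E Z^{-2\theta}\le1$. Since $Z$ is $1$-Lipschitz in $\xi$, splitting at $Z=\varrho/2$ gives
\[
\E e^{-\theta(\log Z-\E\log Z)}\le\E(\varrho/Z)^\theta\le\E e^{2\theta|Z-\varrho|/\varrho}+\varrho^\theta e^{-\varrho^2/16}\le C .
\]
Reveal the rows one at a time and apply Jensen's inequality to each martingale increment. This gives $\E e^{-\theta(\Phi_j-\E\Phi_j)}\le C^N$. So $\Phi_j\ge\E\Phi_j-N^{0.95}$ for all $j$, except with probability $\exp(-N^{1.07})$.

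We also have
\[
\E\log|\det(z_j+M)|\le\E\Phi_j+Cl\log N,\qquad
\log|\det(z_j+M)|\ge\Phi_j+l\log\varsigma_{\min}(z_j+M).
\]
Since $\PP(\|G\|>N)\le e^{-N^2}$, it remains to bound the probability of the event $\mathcal E$ that $\|G\|\le N$ and $\varsigma_{\min}(z_j+M)\le\epsilon_N:=\exp(-N^{0.65})$ for all $j$.

Let $e$ be an independent uniform real unit vector. Let the unit vector $u_j$ span the kernel of $(I-ee\tp)(z_j+M)$, so that $(z_j+M)u_j=a_je$. With conditional probability at least $1/2$, the vector $e$ has inner product of modulus at least $N^{-2}$ with each of the $k$ lowest left singular vectors. On $\mathcal E$ this forces $|a_j|\le N^2\epsilon_N$ for all $j$.

The $u_j$ are then approximate eigenvectors for separated eigenvalues. Given coefficients $t_i$, choose $j$ with $|t_j|$ maximal and apply $\prod_{i\ne j}(z_i+M)$ to $\sum_it_iu_i$. This shows that
\begin{equation}
\Bigl\|\sum_it_iu_i\Bigr\|\ge N^{-Ck}\|t\| .
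\label{indep}
\end{equation}
Given $e$, the $u_j$ depend only on $(I-ee\tp)M$, which is independent of the Gaussian row $e\tp M$. The vector with entries $a_j=e\tp(z_j+M)u_j$ is an affine image of that row. Under Eq.~(\ref{indep}), the real-linear part of this map has at least $k$ singular values $\ge N^{-Ck}/2$. Hence $\PP(\mathcal E)\le2(N^{Ck}\epsilon_N)^k\le\exp(-N^{1.1})$. $\square$

\begin{lemma}
Let $\delta=N^{-1/500}$ and $\av{\lambda^2}\le C$. The matrix (\ref{AG}) is stable with probability at most $\exp(-N^{1.04})$, unless
\begin{equation}
\#\{i:\lambda_i<-\delta\}\le\delta N\quad\text{and}\quad
\chi:=v\av{(\lambda^2+\delta^2)^{-1}}\le1+\delta .
\label{nec}
\end{equation}
\end{lemma}

{\it Proof.} Put $\delta_0=N^{-1/10}$, $R=N^{1/100}$ and
\[
D(t)=N^{-1}\log|\det(\delta_0+it+M)|-\tfrac12\av{\log(\lambda^2+t^2)}.
\]
Cover $\delta_0+i[-R,R]$ by segments of length $N^{-1/2}$, and apply Lemma 3 to equally spaced points on each. Outside an event of probability $\exp(-N^{1.04})$, all these conclusions hold, $\|G\|_F^2\le CN$ and $|\tr G|\le N^{0.9}$. We show that stability then implies Eq.~(\ref{nec}).

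If $M$ is stable, the first term of $D$ is $\delta_0^{-1}$-Lipschitz. The singular values of $z+A$ and $z+\Lambda$ interlace up to a shift of four places. Lemmas 2 and 3 therefore give, for $|t|\le R$ and $N^{-1/20}\le y\le1$,
\[
D(t)\ge\frac12\Bigl\langle\log\Bigl(1+\frac{y^2}{\lambda^2+t^2}\Bigr)\Bigr\rangle-\frac{y^2}{2v}-CN^{-1/20}.
\]
The choice $y=N^{-1/20}$ gives $D(t)\ge-CN^{-1/20}$. For $|t|\le\delta/2$, the choice $y=\delta/2$ and the bound $\log(1+x)\ge x/(1+x)$ give $D(t)\ge\delta^2(\chi-1)/(8v)-CN^{-1/20}$.

On the other hand, $\int_0^R\log|1+\mu^2/t^2|\,dt=\pi|\re\mu|+O(|\mu|^2/R)$ for every complex $\mu$. Apply this to the $\lambda_i$ and to the eigenvalues $\mu$ of $\delta_0+M$. For the latter, $\sum|\mu|^2\le CN$, and stability gives $\sum|\re\mu|=\tr(\delta_0+M)=\sum_i\lambda_i+O(N^{0.9})$. Hence $\int_{-R}^RD=-2\pi\av{\lambda^-}+O(1/R)$. Comparing with the lower bounds, we obtain
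\[
2\pi\av{\lambda^-}+\frac{\delta^3}{8v}(\chi-1)_+\le CN^{-1/100}=C\delta^5 ,
\]
which implies Eq.~(\ref{nec}). $\square$

{\it Proof of Theorem 2(a).} Let $p(z)=(\pi\sigma^2)^{-1}e^{-|z|^2/\sigma^2}$. If $\|W\|\le3\sigma$, every locked state has $\av{|h|^2}\le C$. This bounds $\av{\lambda^2}$ and confines $\Omega$ to an interval of bounded length. Fix one phase. The Jacobian of the locking equations in $\Omega$ and the other phases has modulus $|\tr{\rm adj}\,L|=|\det M|$. The mean number of stable states in this region is therefore at most
\begin{equation}
C\int d\Omega\,d\phi\,d\lambda\ \prod_ip(h_i-e^{i\beta}m)\ \E\bigl[\,|\det M|\,1_{\rm stable}\mid s,h\bigr],
\label{KR}
\end{equation}
with $h$ given by Eq.~(\ref{lock}).

Hadamard's inequality gives $\E(\det M)^2\le C^N$. By Lemma 4 and the Cauchy--Schwarz inequality, the part of Eq.~(\ref{KR}) where Eq.~(\ref{nec}) fails is at most $(C/\sigma^2)^N\exp(-N^{1.04}/2)\to0$.

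Where Eq.~(\ref{nec}) holds, use the orthogonal invariance of $G$ to replace $A$ by the diagonal matrix of its singular values $a_j$. Equation~(\ref{second}) gives
\[
\E(\det M)^2\le\prod_j(a_j^2+\delta^2)\sum_{k=0}^n\Bigl(\frac vN\sum_j\frac1{a_j^2+\delta^2}\Bigr)^k .
\]
By interlacing, $\E|\det M|\le e^{2\delta N}\prod_i(|\lambda_i|+\delta)$. With $\eta=\delta^{1/4}$, the indicator of Eq.~(\ref{nec}) is at most
\[
e^{2N\eta^2/v}\,\delta^{-\delta N}\prod_i\psi(\lambda_i),\qquad
\psi(\lambda)=e^{-\eta^2/(\lambda^2+\eta^2)}\bigl(1_{\lambda\ge-\delta}+\delta1_{\lambda<-\delta}\bigr).
\]

Divide the unit disk into $O(N^2)$ cells of diameter $1/N$. Replacing $e^{i\beta}m$ by a fixed point $m_0$ of its cell costs a factor $e^{C/\sigma^2}\le N$. We then drop all constraints on $\phi$ and $\lambda$, and the integral factorizes over sites.

For $\lambda>0$ and $h=e^{i\phi}(\lambda+i(\Omega-\omega_i))$, the map $(\phi,\lambda)\mapsto h$ is injective, $d^2h=\lambda\,d\lambda\,d\phi$, and $\lambda\le|h|$. Also, $\int p(h-m_0)\,d\phi$ is even in $\lambda$ and at most $2/\sigma^2$. Each site thus contributes
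\begin{align*}
\int(|\lambda|+\delta)\psi(\lambda)\,p(h-m_0)\,d\phi\,d\lambda
&\le\int e^{-\eta^2/(|h|^2+\eta^2)}p(h-m_0)\,d^2h+C\delta/\sigma^2\\
&\le1-c\,\eta^2\sigma^{-2}e^{-1/\sigma^2}\log N+C\delta/\sigma^2 .
\end{align*}
The last step uses $e^{-x}\le1-x/2$ on $[0,1]$, and $p(h-m_0)\ge c\sigma^{-2}e^{-1/\sigma^2}$ on $|h|\le\sigma^2$. Since $\delta\log N=o(\eta^2)$, the remaining part of Eq.~(\ref{KR}) is at most
\[
N^C\exp\bigl[-N\eta^2\sigma^{-2}\bigl(c\,e^{-1/\sigma^2}\log N-5\bigr)\bigr].
\]
This tends to zero once $ce^{C_0}\ge6$. $\square$

\bigskip

It remains to construct a stable state below this threshold. Many fields can now be very small, so we cannot use a contraction. We obtain a relaxed solution by topology, and then show that the mean number of undesirable relaxed solutions tends to zero.

{\it Proof of Theorem 2(b).} A {\it relaxed state} is a solution of $h_i=(\lambda_i+i\Omega)s_i$ with $|s_i|\le1$, $\lambda_i\ge0$, and $\lambda_i=0$ whenever $|s_i|<1$. Unless $h_i=\Omega=0$, this means
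\[
\lambda_i=(|h_i|^2-\Omega^2)_+^{1/2},\qquad s_i=f_\Omega(h_i):=h_i/(\lambda_i+i\Omega).
\]
Call the state {\it central} if $1-|m|$, $|\Omega|$ and $\av{|w|^2}^{1/2}$ are at most $C_1\sigma$, where $C_1$ is a large constant.

A central state exists if $\|W\|\le3\sigma$. To see this, put $\hat m=\max(\re m,1/2)$. Consider the vector field $(\hat m\one+Ws-i\Omega s,\ \im m)$ on the convex set $\{|s_i|\le1,\ |\Omega|\le1/4\}$. By Brouwer's theorem it lies in the outer normal cone at some point. At that point $s_i=f_\Omega(\hat m)+O(|w_i|)$, so
\[
m=\sqrt{1-\Omega^2/\hat m^2}-i\Omega/\hat m+O(\sigma).
\]
The sign of $\im m$ excludes $\Omega=\pm1/4$. Hence $\im m=0$, $\Omega=O(\sigma)$ and $\hat m=m=1-O(\sigma)$.

For a central state define
\[
S_0=\{i:|s_i|<1\},\qquad S_1=\{i\notin S_0:\lambda_i\le N^{-1/2}\},\qquad k=|S_0|+|S_1| .
\]
Then $k\le C\sigma^2N$. Call the other sites {\it regular}. Call the state {\it bad} if $k\ge1$, or if $k=0$ and it is not stable. It suffices to show that the mean number of bad states tends to zero.

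Fix $S_0$ and $S_1$. We apply the Kac--Rice formula to the equations $\im(\bar s_ih_i)=\Omega$ for $i\notin S_0$ and $h_i=i\Omega s_i$ for $i\in S_0$. The unknowns are $\Omega$, the phases outside $S_0$ and the complex $s_i$ in $S_0$, up to rotation. For fixed $s$ the $w_i$ are independent planar Gaussians, with covariances between $v(1-(k+1)/N)I$ and $vI$. The mean number of bad states of this type is thus at most
\begin{equation}
C^{k+1}\int d\Omega\prod_{S_0}d^2s_i\prod_{S_1}d\phi_i\,d\lambda_i\prod_{\rm reg}\frac{d^2h_i}{\lambda_i}\ \prod_ip(h_i-m)\ \E[J1_{\rm bad}\mid s,h],
\label{KR2}
\end{equation}
where $J$ is the modulus of the Jacobian.

We first bound $J$. Let $\mathcal L$ be minus the derivative of the equations in $s$. The generator $t$ of rotations lies in its kernel, and the derivative in $\Omega$ is $-t$. Hence $J=|\tr{\rm adj}\,\mathcal L|=|\det(\mathcal L+te\tp)|$, where $e$ is the uniform probability vector on the sites outside $S_0$.

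Condition also on the $S_0\times S_0$ block of $W$. The real rows of $\mathcal L+te\tp$ are then independent Gaussians with covariances at most $(v/N)I$. Indeed, the two rows of a site $i\in S_0$ involve the real and the imaginary parts of $(W_{ij}s_j)_{j\notin S_0}$ respectively, each conditioned on its own sum. For $i\notin S_0$ the mean row has $\lambda_i$ on the diagonal, plus entries $O((1+\lambda_i)/N)$. For $i\in S_0$ the mean rows have norm at most $C(N^{-1/2}+|\Omega|+\|W_{i,S_0}\|)$. Given $h$, the vectors $W_{i,S_0}$ are independent, with $\E\|W_{i,S_0}\|^4\le C(k/N)^2$.

Now use Eq.~(\ref{second}). There are at most $2k$ nonregular rows, and $(a+b)!\le2^aa!\,(4k)^b$ for $b\le2k$. We obtain
\begin{gather}
\E[J^2\mid s,h]^{1/2}\le V\,\bigl[C(k/N+\Omega^2)\bigr]^{|S_0|+|S_1|/2}\prod_{\rm reg}\lambda_i ,\label{J}\\
V^2=Ce^{C\sum_ix_i}\sum_I|I|!\prod_{i\in I}2vx_i .\nonumber
\end{gather}
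Here $x_i=1/(N\lambda_i^2)\le1$ on regular sites, and $x_i=0$ elsewhere.

Next we decouple $m$. As a function of $m_0$, the product $\prod_ip(h_i-m_0)$ is proportional to $\exp(-N|\av h-m_0|^2/\sigma^2)$. Integrating over the disk of radius $\sigma/\sqrt N$ about $(m+\av h)/2$ gives
\begin{equation}
\prod_ip(h_i-m)\le\frac{CN}{\sigma^2}\int_{||m_0|-1|\le C\sigma}d^2m_0\ e^{-N|m-m_0|^2}\prod_ip(h_i-m_0).
\label{dec}
\end{equation}
By rotation invariance we take $m_0>0$. Let $\E_0$ denote the average over independent fields $h_i$ of density $p(\cdot-m_0)$.

Fix $r,\gamma>0$ so small that $(1-3r)^2>(1+\varepsilon)^{-1}+2\gamma$. On $|h|\le2r$ the density is at most $\rho=\sigma^{-2}e^{-(1-3r)^2/\sigma^2}$, and the hypothesis on $\sigma$ gives $\rho\log N\le e^{-2\gamma/\sigma^2}$. On $(0,r]$ the density of $\lambda_i$ is at most $2\pi\rho\lambda$. Therefore
\begin{equation}
\E_0\,\Xi\le Ce^{-2\gamma/\sigma^2},\qquad \Xi=\sum_ix_i1_{\lambda_i\le r}.
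\label{Xi}
\end{equation}
In particular $\E_0x_i\le C/N$. By independence, $\E_0V^2\le C\sum_a(Cv)^a\le C$.

Put $\Psi=\E_0f_\Omega(h)-m_0$. The nonregular sites move $m$ by $O(k/N)$, so Hoeffding's inequality gives
\[
\bigl(\E_0e^{-4N|m-m_0|^2}\bigr)^{1/4}\le C^{k+1}e^{-cN|\Psi|^2}.
\]
By conjugation symmetry,
\[
\im\Psi=-\Omega\,\E_0\bigl[\re h/\max(|h|,|\Omega|)^2\bigr]=-\Omega(1+o(1)).
\]
Since $0\le1-\re f_\Omega(h)\le C(|h-1|^2+\Omega^2)$, we also have
\[
\partial_{m_0}\re\Psi=v^{-1}\E_0\bigl[(\re f_\Omega(h)-1)\re(h-m_0)\bigr]-1=-1+O(\sigma).
\]
It follows that $\int e^{-cN|\Psi|^2}dm_0\le CN^{-1/2}e^{-cN\Omega^2}$.

Insert Eqs.~(\ref{J}) and (\ref{dec}) into Eq.~(\ref{KR2}), and use H\"older's inequality with exponents $2,4,4$. A site in $S_0$ has integration volume $\pi$, and a site in $S_1$ has volume $2\pi N^{-1/2}$. Both have density at most $\rho$, so each contributes at most $C\rho(k/N+\Omega^2)$. There are at most $(2eN/k)^k$ choices of $S_0,S_1$, and $(1+N\Omega^2/k)^k\le C^ke^{cN\Omega^2/2}$. The mean number of bad states is therefore at most
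\begin{equation}
\frac C{\sigma^2}\Bigl[\sum_{k\ge1}(C\rho)^k+\sup_{m_0,\Omega}(\E_0\,\varpi)^{1/4}\Bigr].
\label{total}
\end{equation}
Here $\varpi$ is the conditional probability that the matrix (\ref{AG}) is not stable. It is set to zero unless the state is central with $k=0$.

We finish by proving $\E_0\varpi\le C\sigma^{12}$, so that Eq.~(\ref{total}) is $O(\sigma)$. By Eq.~(\ref{Xi}) and Markov's inequality, we may assume $\Xi\le e^{-\gamma/\sigma^2}$. For real $u\perp\one$,
\[
u\tp Pu=N^{-1}\Bigl|\sum_iu_i(s_i-m)\Bigr|^2\le\av{|s-m|^2/\lambda}\,u\tp\Lambda u\le(C\sigma+4\Xi)\,u\tp\Lambda u .
\]
The matrix $A$ is symmetric because $\beta=0$. By interlacing, its eigenvalues satisfy $a_j\ge\lambda_{(j)}/2$, both lists being in increasing order. We may take $A$ diagonal. Call $j$ {\it soft} if $\lambda_{(j)}\le r$.

As in Ref.~\cite{BCG}, we expand in principal minors:
\[
\det\bigl(I-(z+A)^{-1}G\bigr)=1+F_1(z)+F_2(z),
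\]
where $F_2$ collects the minors that contain a soft index. Put $b_1=r/2$ and $b_2=N^{-1/2}/2$. Let $\mathcal U_\nu$ be the union of the disks of radius $(|z_0|+b_\nu)/4$ about all points $z_0$ with $\re z_0\ge0$. On $\mathcal U_\nu$ we have $|z+a_j|\ge c(|z|+a_j)$ for every $j$ that occurs in $F_\nu$. The sum $\chi_z=(v/N)\sum|z+a_j|^{-2}$ over these $j$ is at most $C\sigma^2/(1+|z|)^2$. Its soft part $\chi'_z$ is at most $C\sigma^2\Xi/(1+|z|)^2$.

Distinct principal minors are orthogonal. The terms of degree $d$ thus have second moment at most $\chi_z^d$ in $F_1$, and at most $d\chi'_z\chi_z^{d-1}$ in $F_2$. By Gaussian hypercontractivity, their $L^q$ norms are at most $q^{d/2}$ times their $L^2$ norms. For a fixed $q\ge\max(12,2/\gamma)$, this gives
\[
\|F_1(z)\|_q\le\frac{C\sigma}{1+|z|},\qquad\|F_2(z)\|_q\le\frac{C\sigma\,\Xi^{1/2}}{1+|z|}.
\]
By subharmonicity, $\sup_{\re z\ge0}|F_\nu|^q\le C\int_{\mathcal U_\nu}|F_\nu|^q(|z|+b_\nu)^{-2}d^2z$. Since $\log N\le e^{1/\sigma^2}$, it follows that
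\[
\E\sup_{\re z\ge0}|F_1+F_2|^q\le C\sigma^q\bigl(1+\Xi^{q/2}\log N\bigr)\le C\sigma^{12}.
\]
When the supremum is less than one, $\det(z+M)$ has no zero with $\re z\ge0$, and $M$ is stable. $\square$

\bigskip

Our results concern the Gaussian limit (\ref{model}) and the locking of all $N$ oscillators. They do not cover Hebbian couplings at finite connectivity. Above the thresholds they do not exclude a large synchronous cluster or a persistent overlap with the pattern, so they do not conflict with the simulations of Ref.~\cite{AO}.

In conclusion, identical oscillators have a stable locked retrieval state up to $\sigma^2=(1-|\sin\beta|)^2/\log N$ if there is a lag, for either type of dilution. In this range the acceleration due to the ORT is given by Eq.~(\ref{acc}). Without a lag, the asymmetric network locks up to $\sigma^2=1/\log\log N$, and the symmetric network always locks. At a small fixed load, therefore, only the equilibrium network retrieves its pattern in a stable locked state, and that network shows no acceleration.

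\end{document}
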